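# An Entropy Criterion for the Canonical Rate in Nested Simulation with Discrete Conditioning Spaces

Claude

*Autonomous unpublished manuscript*

We study Monte Carlo computation of $\alpha=\mathbb P(\mathbb E(X|Z)\le x)$ for discrete $Z$, given a budget $c$. Lee and Glynn obtained the rate $(\log c/c)^{1/2}$ when the conditional large deviations exponents are bounded away from zero. Under their hypotheses, we construct an estimator that is asymptotically normal at rate $c^{-1/2}$. Its limiting variance is the one available if conditional expectations could be evaluated exactly and free of charge. We then replace their hypotheses by a uniform bound on the conditional central moments of a given order $q\in(1,2]$. For $q=2$, some procedure attains the rate $c^{-1/2}$ in probability, for every such model and Lebesgue-almost every $x$, if and only if $Z$ has finite Shannon entropy. For $q<2$, the criterion is finite Rényi entropy of order $2-2/q$. Necessity holds against all adaptive procedures. We also give exact criteria for a scale of slower rates.

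Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

Additional Key Words and Phrases: Conditional expectation, nested simulation, unbiased estimation, entropy, lower bounds

## 1. INTRODUCTION

Suppose that $Z$ takes values in a finite or countable set $S$, with mass function $p(z)>0$, and that the real random variable $X$ has conditional means $\mu(z)=\mathbb E(X|Z=z)$. Given a threshold $x$, we wish to compute

$$\alpha=\mathbb P(\mu(Z)\le x)=\sum_{z\in S}p(z)\chi(z),\qquad \chi(z)=\mathbf 1\{\mu(z)\le x\}.\tag{1}$$

Such probabilities describe portfolio losses and the performance of systems with uncertain parameters. An *outer* draw of $Z$ costs $\delta_1>0$. An *inner* draw from the law of $X$ given $Z=z$ costs $\delta_2>0$. Only draws are charged to the budget $c$, and the simulationist can recognize an outcome that recurs. We call the family of conditional laws a *model*.

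Lee and Glynn [2003] attach $m$ fresh inner draws to each outer draw. The bias is then governed by

$$\eta(z)=\sup_{\theta\in\mathbb R}\{\theta x-\log\mathbb E(e^{\theta X}|Z=z)\},\qquad \eta^*=\inf_z\eta(z).$$

Their assumptions A1–A6 require finite moment generating functions and imply $\eta^*>0$. Their main result (Theorem 2.2 there) is a central limit theorem (CLT) at rate $(\log c/c)^{1/2}$, whose best tuning requires knowledge of $\eta^*$. They leave open the treatment of heavy tails, of $\eta^*=0$, and of unknown exponents. We prove the following.

- **Under their hypotheses**, an estimator that uses no knowledge of $p$ or $\eta$ satisfies
$$\sqrt c\,(\hat\alpha(c)-\alpha)\Rightarrow\sqrt{\delta_1\alpha(1-\alpha)}\;\mathrm N(0,1).\tag{2}$$
Neither $\delta_2$ nor $\eta^*$ appears in the limit. When $p$ is unknown, this variance is optimal in the sense of Proposition 2.4.
- **Under bounded conditional variances alone**, (2) is attained at almost every $x$ if $\sum p(z)\log(1/p(z))<\infty$. If this series diverges, then every procedure misses the rate $c^{-1/2}$, at almost every $x\in[0,1)$, for some Gaussian model with unit variances.
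- **Under bounded conditional central moments of a known order $q\in(1,2)$**, the corresponding necessary and sufficient condition is $\sum p(z)^{2-2/q}<\infty$.

Theorems 3.3 and 4.1 contain the last two statements and extend them to slower rates. For example, with bounded conditional variances, the rate $(\log c/c)^{1/2}$ is attainable in the same sense exactly when $\sum p(z)\sqrt{\log(1/p(z))}<\infty$.

Most later work concerns continuous $Z$. Under density assumptions, Gordy and Juneja [2010] obtain the rate $c^{-1/3}$, and Broadie et al. [2011] obtain essentially $c^{-2/5}$ by sequential allocation. Giles and Haji-Ali [2019] reach $c^{-1/2}\log c$ by adaptive multilevel sampling, given more than two conditional moments; see also Haji-Ali et al. [2022]. The rate $c^{-1/2}$ is known in some special cases. Rainforth et al. [2018] obtain it by pooling inner draws, for finite $S$ and a Lipschitz function in place of the indicator. Lee and Valiant [2021] obtain it for coins with a known gap around the threshold, with a lower bound matching up to constants. When $\eta^*>0$, it also follows from the debiasing method of McLeish [2011] and Rhee and Glynn [2015], with a larger constant than in (2). To our knowledge, the limit (2) on infinite spaces and the entropy criteria are new.

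Our estimator combines the coupled sum of Rhee and Glynn with pooling and with the median of means (see Lugosi and Mendelson [2019]). Like the adaptive methods above, it concentrates effort near the threshold. Randomized continuation after a pilot estimate, and lower bounds that combine perturbations at many scales, appear for convex losses in Nguyen [2027], who credits related ideas to Dewasurendra. The role of entropy in summing functions such as $p(z)/|x-\mu(z)|$ is classical [Stein and Weiss 1969].

Section 2 introduces the estimator and its CLT. Section 3 shows that the entropy conditions suffice, and Section 4 that they are necessary. Examples and concluding remarks occupy Sections 5 and 6. Two lemmas are proved in the Appendix.

## 2. ESTIMATION METHODOLOGY WITH STORED INNER SAMPLES

Debiasing adds both cost and variance to every replication. If inner draws are kept between visits to an outcome, however, later visits seldom need new draws, and they start from a classification that is usually correct. We show that both overheads then vanish asymptotically.

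Fix an integer $b\ge1$. To each $z$ attach $2b-1$ infinite rows of independent inner draws, whose entries are generated only on demand. For $l\ge0$, average the first $4^l$ entries of each row, and let $M_l(z)$ be the median of these averages. Put $I_l(z)=\mathbf 1\{M_l(z)\le x\}$. Choose finite *weights* $D_l(z)\ge2^l$, each a function of $l$ and $M_l(z)$, and let $Q_l(z)=\max_{j\le l}D_j(z)$.

**Algorithm 2.1.** For $i=1,2,\dots$:

*Step 1. Draw the outcome.* Generate $Z_i$ and an independent uniform variable $U_i$ on $(0,1)$.

*Step 2. Look up the stored level.* Set $\ell_i=\max\{\tau_j:j<i,\ Z_j=Z_i\}$, with $\ell_i=0$ on a first visit.

*Step 3. Extend the rows if necessary.* Find $\tau_i=\min\{l\ge0:U_iQ_l(Z_i)>1\}$ by examining $l=0,1,\dots$ in turn.

*Step 4. Form the replicate.* With an empty sum equal to zero, set
$$Y_i=I_{\ell_i}(Z_i)+\sum_{\ell_i\le l<\tau_i}Q_l(Z_i)\big(I_{l+1}(Z_i)-I_l(Z_i)\big).$$

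Let $\alpha_n=n^{-1}\sum_{i\le n}Y_i$ and $\alpha_0=0$. The first $n$ replications cost

$$\Gamma_n=\delta_1n+\delta_2(2b-1)\sum_{z}\max_{i\le n}4^{\tau_i}\mathbf 1\{Z_i=z\}.\tag{3}$$

When the budget runs out, we discard the unfinished replication. The estimator is therefore $\hat\alpha(c)=\alpha_{n(c)}$, where $n(c)=\max\{n\ge0:\Gamma_n\le c\}$ and $\Gamma_0=0$.

Let $T(z)=\sup\{l:I_l(z)\ne\chi(z)\}$ be the last incorrect level, with $T(z)=-1$ if there is none. Put $V(z)=Q_{T(z)}(z)$, where $Q_{-1}=1$ and $Q_\infty=\infty$. With $Z$ independent of the rows, our assumptions are:

**B1.** $\sum_{l\ge0}4^l\,\mathbb E[1/D_l(Z)]<\infty$.

**B2.** $\mathbb E\,V(Z)<\infty$.

**PROPOSITION 2.1.** *Under B1, $\Gamma_n/n\to\delta_1$ in $L^1$, and $n(c)/c\to1/\delta_1$ in probability. Under B2, $\mathbb E\,\alpha_n=\alpha$ and*

$$n\operatorname{Var}\alpha_n=\alpha(1-\alpha)+\frac1n\sum_{i\le n}\mathbb E\,\zeta_i^2,\tag{4}$$

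*where the $\zeta_i=Y_i-\chi(Z_i)$ are martingale differences with $\mathbb E\,\zeta_i^2\to0$.*

PROOF. Let $\mathcal G$ be generated by all the rows, and let $\mathcal F_i=\mathcal G\vee\sigma(Z_j,U_j:j\le i)$. Since $\mathbb P(\tau_i>l\,|\,\mathcal G,Z_i)=1/Q_l(Z_i)$, B1 gives

$$\mathbb E\,4^{\tau_1}=1+3\sum_l4^l\,\mathbb P(\tau_1>l)<\infty.$$

For fixed $z$, the variables $N_i=4^{\tau_i}\mathbf 1\{Z_i=z\}$ are identically distributed. For every $t>0$,

$$\mathbb E\max_{i\le n}N_i\le t+n\,\mathbb E(N_1-t)^+.$$

Thus $n^{-1}\mathbb E\max_{i\le n}N_i\to0$. This quantity is also at most $\mathbb EN_1$, which is summable over $z$. Dominated convergence in (3) gives $\Gamma_n/n\to\delta_1$ in $L^1$. Now $n(c)\le c/\delta_1$, and for $k=\lceil(1-\epsilon)c/\delta_1\rceil$ with $\epsilon\in(0,1)$ we have $\mathbb P(n(c)<k)=\mathbb P(\Gamma_k>c)\to0$. This proves the first assertion.

Under B2, every $T(z)$ is almost surely finite. Lemma 1 of the Appendix, applied conditionally, gives

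$$\mathbb E(\zeta_i|\mathcal F_{i-1},Z_i)=0,\qquad \mathbb E(\zeta_i^2|\mathcal F_{i-1},Z_i)\le V(Z_i)\mathbf 1\{\ell_i\le T(Z_i)\}.$$

Condition on $\mathcal G$ and on $Z_i=z$, and suppose that $T(z)\ge0$. Each earlier replication independently has $Z_j=z$ and $\tau_j>T(z)$ with probability $p(z)/V(z)$. One such replication forces $\ell_i>T(z)$. Hence

$$\mathbb E\,\zeta_i^2\le\mathbb E\big[V(Z)\exp\{-(i-1)p(Z)/V(Z)\}\big]\to0$$

by dominated convergence. Finally, $\chi(Z_i)-\alpha$ and $\zeta_i$ are mutually orthogonal martingale differences for $(\mathcal F_i)$. Unbiasedness and (4) follow. □

**THEOREM 2.2.** *Under B1 and B2, the CLT (2) holds.*

PROOF. Let $\bar n=\lfloor c/\delta_1\rfloor$. Then $n(c)\le\bar n$, and $n(c)/\bar n\to1$ in probability. By Doob's inequality,

$$\mathbb E\max_{k\le\bar n}\Big(\sum_{i\le k}\zeta_i\Big)^2\le4\sum_{i\le\bar n}\mathbb E\,\zeta_i^2=o(c).$$

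Therefore $n(c)(\hat\alpha(c)-\alpha)=\sum_{i\le n(c)}(\chi(Z_i)-\alpha)+o_P(\sqrt c)$. The $\chi(Z_i)$ are i.i.d. Bernoulli$(\alpha)$, so Anscombe's random-index CLT and Slutsky's theorem give (2). □

Deterministic weights already cover the setting of Lee and Glynn.

**COROLLARY 2.3.** *Take $b=1$ and $D_l=(l+1)^24^l$. If $\mathbb E\,\eta(Z)^{-s}<\infty$ for some $s>1$, then B1, B2 and (2) hold. In particular, they hold for every $p$ when $\eta^*>0$, and hence under A1–A6 of Lee and Glynn [2003].*

PROOF. B1 is immediate. Chernoff's bound gives

$$\mathbb P(I_l(z)\ne\chi(z))\le e^{-4^l\eta(z)}\le C_s(4^l\eta(z))^{-s}.$$

The weights increase, so $V(z)\le1+\sum_lD_l\mathbf 1\{I_l(z)\ne\chi(z)\}$. Consequently,

$$\mathbb E\,V(Z)\le1+C_s\,\mathbb E\,\eta(Z)^{-s}\sum_l(l+1)^24^{l(1-s)}<\infty.\qquad\square$$

To see that the variance in (2) cannot be lowered, fix the model and $x$, and suppose that $0<\alpha<1$. For $t\in(0,1)$, let $p_t(z)=p(z)t/\alpha$ if $\chi(z)=1$, and $p_t(z)=p(z)(1-t)/(1-\alpha)$ otherwise. Under $p_t$, the probability (1) equals $t$. If B1 and B2 hold for $p$, they hold for every $p_t$.

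**PROPOSITION 2.4.** *Suppose that an estimator $\tilde\alpha(c)$ costs at most $c$ and is not given $t$. If $\sqrt c(\tilde\alpha(c)-t)\Rightarrow\mathrm N(0,\sigma^2(t))$ under every $p_t$, then $\sigma^2(t)\ge\delta_1t(1-t)$ for almost every $t$.*

PROOF. Neither the inner laws nor the law of $Z$ given $\chi(Z)$ depends on $t$. So $\tilde\alpha(n\delta_1)$ is a randomized function of $n$ i.i.d. Bernoulli$(t)$ observations. The randomization can be absorbed by appending an independent uniform variable to each observation. The resulting family is differentiable in quadratic mean, with Fisher information $1/(t(1-t))$. In such a family, an estimator with a centered normal limit at rate $\sqrt n$ for every parameter has limiting variance at least the inverse information almost everywhere [van der Vaart 1998, Theorem 8.9]. □

## 3. ESTIMATION METHODOLOGY WITH DATA-DEPENDENT WEIGHTS

We now allow heavy tails, and conditional means that accumulate at $x$. Fix $q\in(1,2]$, put $\gamma=q/(q-1)$, and assume only:

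**B3.** $m_q=\sup_z\mathbb E(|X-\mu(z)|^q\,|\,Z=z)<\infty$.

A parameter $a$ indexes the target rate $\varepsilon(c)$, with $a=0$ giving the canonical rate. The following notation is used in this section and the next.

| | $q=2$ | $1<q<2$ |
|---|---|---|
| range of $a$ | $0\le a<1$ | $0\le a<1/q-1/2$ |
| rate $\varepsilon(c)$ | $c^{-1/2}(\log c)^a$ | $c^{-1/2+a}$ |
| exponent $r$ | $1$ | $(2-2/q)/(1-2a)$ |
| entropy series $H_{q,a}(p)$ | $\sum_zp(z)(\log(1/p(z)))^{1-a}$ | $\sum_zp(z)^r$ |
| multiplier $\rho_l$ | $(l+1)^a$ | $4^{al}$ |
| $\psi(t)$, for $0<t\le1$ | $t^{-1}(\log(e/t))^{-a}$ | $t^{-1/r}$ |

Set $\psi(0)=\infty$. For $q<2$, note that $0<r<1$ and $1/r=\gamma(1/2-a)$.

An outcome at distance $d$ from the threshold needs about $d^{-\gamma}$ inner draws. Sampling should therefore become unlikely to continue once $4^ld^\gamma$ is large. Accordingly, we take $b$ to be the least integer exceeding $2/(q-1)$, and

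$$D_l(z)=\rho_l\,2^l\max\{1,\,4^ld_l(z)^\gamma\},\qquad d_l(z)=\min\{1,|M_l(z)-x|\}.\tag{5}$$

These weights require neither $p$ nor $m_q$. For the analysis, put

$$\Delta(z)=\min\{1,|\mu(z)-x|\},\qquad A_l(z)=\frac{2^l}{1+4^l\Delta(z)^\gamma}.$$

Constants $C$ in this section depend only on $q$, $a$ and $m_q$.

**PROPOSITION 3.1.** *Under B3, the weights (5) satisfy, for all $z$ and $l$,*

$$4^l\,\mathbb E[1/D_l(z)]\le CA_l(z)/\rho_l,\tag{6}$$

$$\mathbb E[D_l(z)\mathbf 1\{T(z)\ge l\}]\le C\rho_lA_l(z),\qquad \mathbb P(T(z)\ge l)\le C2^{-l}A_l(z).\tag{7}$$

*Moreover,*

$$\sum_lA_l(z)/\rho_l\le C\psi(\Delta(z)).\tag{8}$$

PROOF. We suppress $z$. Write $u_l=4^l\Delta^\gamma$, $\hat u_l=4^ld_l^\gamma$ and $W_l=4^l|M_l-\mu|^\gamma$.

The inequality of von Bahr and Esseen [1965] gives $\mathbb E|\bar X_m-\mu|^q\le2m_qm^{1-q}$ for an average $\bar X_m$ of $m$ draws. Since $q/\gamma=q-1$, it follows that $\mathbb P(m|\bar X_m-\mu|^\gamma>t)\le2m_qt^{-(q-1)}$. The event $W_l>t$ requires such a deviation in at least $b$ rows, so $\mathbb P(W_l>t)\le Ct^{-b(q-1)}$. As $b(q-1)>2$, we obtain $\mathbb EW_l^2\le C$.

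Because $|d_l-\Delta|\le|M_l-\mu|$,

$$u_l\le2^\gamma(\hat u_l+W_l),\qquad \hat u_l\le2^\gamma(u_l+W_l).\tag{9}$$

The first inequality implies $1+u_l\le2^\gamma(2+W_l)\max\{1,\hat u_l\}$. Rearranging and taking expectations proves (6).

If $I_j\ne\chi$, then $W_j\ge u_j$. For $\Delta>0$, this gives $\mathbb P(T\ge l)\le C\sum_{j\ge l}u_j^{-2}\le Cu_l^{-2}$. Hence, in all cases,

$$\mathbb P(T\ge l)\le C(1+u_l)^{-2},$$

which implies the second bound in (7). By (9) and the Cauchy–Schwarz inequality,

$$\mathbb E[D_l\mathbf 1\{T\ge l\}]\le C\rho_l2^l\big[(1+u_l)\mathbb P(T\ge l)+\mathbb P(T\ge l)^{1/2}\big]\le C\rho_lA_l.$$

For (8), assume $\Delta>0$, and let $l_0$ be the last level with $u_l\le1$. For $l\le l_0$, use $A_l\le2^l$ and the fact that consecutive terms of $2^l/\rho_l$ have ratios bounded below by a constant exceeding one. For $l>l_0$, use $A_l/\rho_l\le4^{l_0+1}2^{-l}/\rho_{l_0}$. The sum is thus at most $C2^{l_0}/\rho_{l_0}$. This is at most $C\psi(\Delta)$, because $4^{l_0}\le\Delta^{-\gamma}<4^{l_0+1}$. □

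We first treat a given threshold.

**THEOREM 3.2.** *Assume B3 and $\mathbb E\,\psi(\Delta(Z))<\infty$, and use the weights (5). If $a=0$, then B1, B2 and (2) hold. If $a>0$, then $\hat\alpha(c)-\alpha=o_P(\varepsilon(c))$.*

For $q=2$ and $a=0$, the second hypothesis is simply $\mathbb E|\mu(Z)-x|^{-1}<\infty$.

PROOF. Put $\bar A_l=\mathbb EA_l(Z)$. By (8), $\sum_l\bar A_l/\rho_l<\infty$, so (6) gives B1. If $a=0$, then B2 follows from (7) and the bound $V\le1+\sum_lD_l\mathbf 1\{T\ge l\}$. Theorem 2.2 then applies.

Suppose that $a>0$ and $c\ge\delta_2$. Let $L$ be the least integer with $\delta_24^L>c$. Then $2^L$ is of order $\sqrt c$, and $\rho_L\to\infty$ is of order $\sqrt c\,\varepsilon(c)$. Define $Y_i'$ by replacing each $I_l$ in Step 4 with $I_{\min(l,L)}$. No completed replication reaches level $L$, so $Y_i'=Y_i$ for $i\le n(c)$.

By Lemma 1, the $\zeta_i'=Y_i'-I_L(Z_i)$ have conditional mean zero. If $I_j\ne I_L$ for some $j$ with $l\le j<L$, then one of these two indicators is incorrect, so $T\ge l$. Lemma 1 and (7) therefore give

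$$\mathbb E\,\zeta_i'^2\le\sum_{l<L}\mathbb E[D_l(Z)\mathbf 1\{T(Z)\ge l\}]\le C\rho_L^2\sum_{l<L}\Big(\frac{\rho_l}{\rho_L}\Big)^2\frac{\bar A_l}{\rho_l}=o(\rho_L^2),$$

uniformly in $i$, by dominated convergence. With $\bar n=\lfloor c/\delta_1\rfloor$,

$$n(c)|\hat\alpha(c)-\alpha|\le\max_{k\le\bar n}\Big|\sum_{i\le k}(\chi(Z_i)-\alpha)\Big|+\max_{k\le\bar n}\Big|\sum_{i\le k}\zeta_i'\Big|+\sum_{i\le\bar n}\mathbf 1\{T(Z_i)\ge L\}.$$

By Doob's inequality, the first two terms are $O_P(\sqrt c)$ and $o_P(\sqrt c\,\rho_L)$. By (7), the third has mean at most $C\bar n2^{-L}\bar A_L=o(\sqrt c\,\rho_L)$. Since B1 gives $n(c)/c\to1/\delta_1$ in probability, the result follows. □

The next theorem imposes no condition on the location of the conditional means. Together with its converse, it is our main result.

**THEOREM 3.3.** *Suppose that $H_{q,a}(p)<\infty$. For every model satisfying B3, the conclusions of Theorem 3.2 hold at Lebesgue-almost every $x$.*

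PROOF. We show that $\sum_zp(z)\psi(\Delta(z))<\infty$ for almost every $x$. In both cases of the table, $\sum_zp(z)^r<\infty$. By the Borel–Cantelli lemma, almost every $x$ differs from all the $\mu(z)$ and satisfies $|\mu(z)-x|\le p(z)^r$ for only finitely many $z$. These outcomes contribute a finite amount. Outcomes with $|\mu(z)-x|\ge1$ contribute at most one.

The integral over $x\in\mathbb R$ of the remaining terms is

$$2\sum_zp(z)\int_{p(z)^r}^1\psi(t)\,dt.$$

For $q=2$, this is at most $\frac2{1-a}\sum_zp(z)(\log(e/p(z)))^{1-a}$. For $q<2$, it is at most $\frac{2r}{1-r}\sum_zp(z)^r$. Both bounds are finite, so the remaining terms have a finite sum almost everywhere. □

## 4. NECESSITY OF THE ENTROPY CONDITION

A *procedure* is any randomized sequential rule that, given $c$ and $x$, makes outer and inner draws of total cost at most $c$ and returns a number $\tilde\alpha(c)$. Its decisions are measurable functions of $x$, its random seed and its past observations. It may know $p$, and it may request inner draws at any outcome, observed or not.

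**THEOREM 4.1.** *Suppose that $H_{q,a}(p)=\infty$. For every procedure, there is a model satisfying B3, with $\mathbb E|X|<\infty$, such that for almost every $x\in[0,1)$ and every $K<\infty$,*

$$\limsup_{c\to\infty}\mathbb P\big(|\tilde\alpha(c)-\alpha|>K\varepsilon(c)\big)\ge\tfrac12.\tag{10}$$

*If $q=2$, all the conditional laws can be taken Gaussian with unit variance.*

We construct the model at random. Each of a sequence of blocks of outcomes will defeat the procedure at one budget, on one interval of thresholds. Divergence of the entropy series allows these intervals to cover $[0,1)$ infinitely often.

PROOF. *Step 1: The intervals.* Steps 3 and 4 specify disjoint finite blocks $S_k\subset S$ and numbers $h_k\ge0$ with $\sum h_k=\infty$. Given these, set

$$h_k'=\min(h_k,1),\qquad w_k=\frac{h_k'}{1+h_1'+\dots+h_k'}.$$

The Abel–Dini theorem gives $\sum w_k=\infty$. Discard the indices with $w_k<k^{-2}$. Along the remaining indices,

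$$k^{-2}\le w_k\le1,\qquad \sum w_k=\infty,\qquad w_k/h_k\to0.$$

We may discard finitely many more whenever convenient. Split the indices into consecutive finite groups, each of total width at least one. We can then choose $y_k\in[0,1)$ so that every point of $[0,1)$ lies in infinitely many of the intervals $J_k=[y_k,y_k+w_k)$.

*Step 2: Reduction to one block.* The conditional laws on $S_k$ will be determined by independent random vectors $\Theta_k$, whose distributions do not depend on $x$. All other outcomes receive the law $\mathrm N(0,1)$. We will find budgets $c_k\to\infty$ such that, for each $x\in[0,1)$ and each $K$,

$$\mathbb P\big(|\tilde\alpha(c_k)-\alpha|\le K\varepsilon(c_k)\,\big|\,\Theta_j,\ j\ne k\big)\le\tfrac12+o(1)\tag{11}$$

as $k\to\infty$ with $x\in J_k$. The $o(1)$ term will be deterministic.

To see that this suffices, fix $x$ and an integer $K\ge1$. Let $B_K$ be the event that, given the entire model, the probability of $|\tilde\alpha(c_k)-\alpha|\le K\varepsilon(c_k)$ is at least $1/2+1/K$ for all $k\ge K$. Then (11) implies

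$$\big(\tfrac12+\tfrac1K\big)\,\mathbb P(B_K\,|\,\Theta_j,\ j<k)\le\tfrac12+o(1)$$

along infinitely many $k$. By Lévy's zero–one law, the conditional probability on the left tends almost surely to $\mathbf 1_{B_K}$. Hence $\mathbb P(B_K)=0$. By Fubini's theorem, almost every model lies outside all the $B_K$ for almost every $x$. Using this for arbitrarily large integers gives (10) for each fixed $K$.

*Step 3: The case $q<2$.* We use the standard rare-jump alternative for heavy-tailed means, as in Bubeck et al. [2013]. Enumerate $S=\{z_1,z_2,\dots\}$, and take

$$S_k=\{z_k\},\qquad h_k=p(z_k)^r,\qquad c_k=(h_kw_k)^{-\gamma/2}.$$

Let $\Theta_k$ be a fair bit. An inner draw at $z_k$ is distributed as

$$y_k+\mathrm N(0,1)+\Theta_kw_k^{1-\gamma}B,$$

where $B$ is an independent Bernoulli$(w_k^\gamma)$ variable, drawn afresh each time. The jump $w_k^{1-\gamma}B$ has mean $w_k$ and $q$th moment one. Thus B3 holds and the means are bounded.

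For $x\in J_k$, changing $\Theta_k$ changes $\alpha$ by $p(z_k)$, whereas

$$\varepsilon(c_k)=c_k^{-1/(\gamma r)}=p(z_k)(w_k/h_k)^{1/(2r)}=o(p(z_k)).$$

For large $k$, no output is within $K\varepsilon(c_k)$ of both values of $\alpha$. Runs under the two values of $\Theta_k$ can be coupled to agree unless a jump occurs at $z_k$. This has probability at most

$$c_kw_k^\gamma/\delta_2=(w_k/h_k)^{\gamma/2}/\delta_2\to0.$$

The two success probabilities therefore sum to at most $1+o(1)$, proving (11).

*Step 4: The case $q=2$.* For $k\ge1$, take

$$S_k=\{z:2^k\le\log_2(1/p(z))<2^{k+1}\},\qquad \pi_k=\sum_{z\in S_k}p(z),\qquad h_k=2^{k(1-a)}\pi_k.$$

Then $\sum h_k=\infty$, since $H_{2,a}(p)=\infty$. Put

$$N=2^{2^k},\quad c_k=\delta_2N,\quad L=2^k/16,\quad s=N^{-1/4},\quad \theta=(w_k/h_k)^{1/2}N^{-1/2}.$$

We apply Lemma 2 of the Appendix with $y_0=y_k$ and $w=w_k$. Its hypotheses hold for large $k$, because the quantity $\Omega$ defined there is at most $2k^2N^{1/16}$.

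Draw $\xi$ uniformly from $[-s,s]^{2L}$. Given $\xi$, let $\Theta_k=(\mu(z):z\in S_k)$ have i.i.d. coordinates with the density $f_\xi$ of that lemma. The conditional law at $z$ is $\mathrm N(\mu(z),1)$. Since $f_\xi\le3f_0/2$, the expectations of the $|\mu(z)|$ are uniformly bounded. Almost every model therefore has $\mathbb E|X|<\infty$.

Fix the other blocks and $x\in J_k$, and let $v$ be the vector supplied by Lemma 2. Under the parameter $\xi$, let $m(\xi)$ be the mean of $\alpha$, and let $P(\xi)$ be the probability that $|\tilde\alpha(c_k)-\alpha|\le K\varepsilon(c_k)$. Under either $\xi$ or $\xi+v$, the variance of $\alpha$ is at most $\sum_{z\in S_k}p(z)^2\le1/N$. By Lemma 2(b),

$$m(\xi+v)-m(\xi)\ge\beta_k:=\frac{\pi_k\theta L}{5w_k}=\frac1{80}\Big(\frac{h_k}{w_k}\Big)^{1/2}\frac{2^{ka}}{\sqrt N}.$$

Since $\varepsilon(c_k)$ is of order $2^{ka}/\sqrt N$, both $\beta_k/\varepsilon(c_k)$ and $N\beta_k^2$ tend to infinity.

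Take $k$ so large that $K\varepsilon(c_k)<\beta_k/4$. A successful output then lies at distance less than $\beta_k/2$ from the mean of $\alpha$, unless $\alpha$ deviates from that mean by more than $\beta_k/4$. The open intervals of radius $\beta_k/2$ around $m(\xi)$ and $m(\xi+v)$ are disjoint. Lemma 2(c) and Chebyshev's inequality thus give

$$P(\xi)+P(\xi+v)\le1+41\,\theta\sqrt N+\frac{32}{N\beta_k^2}=1+o(1),$$

uniformly in $\xi$ and in the other blocks. When $\xi$ is uniform on the cube, the laws of $\xi$ and $\xi+v$ are at total variation distance at most $L\theta/s\to0$. Averaging over $\xi$ yields $2\,\mathbb EP(\xi)\le1+o(1)$, which is (11). □

These models have continuous conditional laws with full support and finite moment generating functions. They satisfy A1–A4 of Lee and Glynn at all but countably many thresholds. Since the models for $q=2$ are Gaussian, assuming further moments cannot weaken the Shannon entropy condition.

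## 5. EXAMPLES

The comparisons below are consequences of the theorems; we report no simulation experiments.

*Example 5.1.* In Example 4.1 of Lee and Glynn, $Z$ is binomial, the noise is Gaussian, and $\eta^*=0.02$. With $\delta_1=\delta_2=1$, their optimally tuned CLT has approximating variance $25\,\alpha(1-\alpha)(\log c)/c$. Corollary 2.3 gives $\alpha(1-\alpha)/c$ without tuning.

*Example 5.2.* Let $Z$ be Poisson, and let $X$ be $\sin Z$ plus independent centered noise with a finite $q$th moment. The means are dense in $[-1,1]$, so $\eta^*=0$ throughout that interval even for Gaussian noise. Nevertheless, $H_{q,0}(p)<\infty$ for every $q\in(1,2]$, and Theorem 3.3 gives (2) at almost every threshold.

*Example 5.3.* Call a rate *attainable* if some procedure achieves it in probability, for every model satisfying B3, at almost every threshold. If $p(k)\propto k^{-s}$ with $s>1$, then $c^{-1/2}$ is attainable exactly when $s(2-2/q)>1$. Now let $q=2$ and $p(k)\propto1/(k\log^sk)$ for $k\ge2$, with $s>1$. Then $c^{-1/2}$ is attainable exactly when $s>2$, and $(\log c/c)^{1/2}$ exactly when $s>3/2$.

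## 6. CONCLUDING REMARKS

Under B3 there is a dichotomy. If $H_{q,0}(p)$ is finite, inner sampling has no first-order effect on efficiency at almost every threshold. If it is infinite, no procedure guarantees even the canonical rate in this sense. Three questions remain.

*Issue 1.* Our limits concern a fixed model and threshold, and are not uniform in either. At a prescribed threshold, one must verify the condition of Corollary 2.3 or Theorem 3.2.

*Issue 2.* The weights (5) require a value of $q$ for which B3 holds, and they differ from the weights in Corollary 2.3. We have not constructed one rule that adapts to all these cases.

*Issue 3.* The algorithm stores row sums and weights for every outcome encountered. We do not know how much memory is necessary for (2).

## APPENDIX

The first lemma is the coupled-sum calculation of Rhee and Glynn [2015], started from an arbitrary level.

**LEMMA 1.** *Let $1=Q_{-1}\le Q_0\le Q_1\le\cdots$ be constants, and let $U$ be uniform on $(0,1)$. Let $(i_l)_{l\ge0}$ be a sequence in $\{0,1\}$ with limit $i_\infty$, and let $t$ be the last index with $i_t\ne i_\infty$, or $-1$ if there is none. For $\ell\ge0$, put*

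$$Y=i_\ell+\sum_{l\ge\ell}(i_{l+1}-i_l)\,Q_l\mathbf 1\{UQ_l\le1\}.$$

*Then $\mathbb EY=i_\infty$ and $\operatorname{Var}Y\le Q_t\mathbf 1\{\ell\le t\}$.*

PROOF. If $\ell>t$, then $Y=i_\infty$. Otherwise, put $R_{\ell-1}=1$ and $R_l=Q_l\mathbf 1\{UQ_l\le1\}$ for $l\ge\ell$. We have $\mathbb ER_l=1$ and $\mathbb ER_lR_j=Q_l$ for $\ell\le l\le j$. The increments of $R$ are therefore centered and orthogonal. Summation by parts gives

$$Y-i_\infty=\sum_{l=\ell}^t(i_{l+1}-i_l)(R_l-1)=\sum_{l=\ell}^t(i_\infty-i_l)(R_l-R_{l-1}).$$

The right side has mean zero and second moment at most $\mathbb E(R_t-1)^2=Q_t-1$. □

The second lemma provides a perturbation at $L$ frequencies. Its effect on the distribution function grows with $L$, while the bound on the information in each inner draw does not.

**LEMMA 2.** *Let $f_0$ be the $\mathrm N(y_0,w^2)$ density, with $0<w\le1$. Let $L\ge100$ be an integer, put $\omega_j=2^j/w$ and $\Omega=\sum_{j=1}^L\omega_j$, and suppose that $0<\theta\le s\le1/(12\Omega)$. For $\xi=(\xi_j,\xi_j')_{j\le L}$, define $f_\xi=f_0(1+g_\xi)$, where*

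$$g_\xi(y)=\sum_{j=1}^L\omega_j(\xi_j\cos\omega_jy+\xi_j'\sin\omega_jy)-\kappa_\xi$$

*and the constant $\kappa_\xi$ makes $\int f_0g_\xi=0$. For each $x\in[y_0,y_0+w)$, there is $v\in[-\theta,\theta]^{2L}$ such that the following hold for every $\xi\in[-s,s]^{2L}$.*

*(a) Both $f_\xi$ and $f_{\xi+v}$ are probability densities lying between $f_0/2$ and $3f_0/2$.*

*(b) $\int_{-\infty}^x(f_{\xi+v}-f_\xi)\ge\theta L/(5w)$.*

*(c) Give a finite block of outcomes the laws $\mathrm N(\mu(z),1)$, with i.i.d. means, and fix $p$ and all other conditional laws. For any procedure making at most $N$ inner draws, changing the density of the means from $f_\xi$ to $f_{\xi+v}$ changes the law of the output by at most $41\,\theta\sqrt N$ in total variation.*

PROOF. Take $v_j=\theta\sin\omega_jx$ and $v_j'=-\theta\cos\omega_jx$, so that

$$g_v(y)=\theta\sum_j\omega_j\sin\omega_j(x-y)-\kappa_v.$$

The map $\xi\mapsto g_\xi$ is linear. Also $|g_\xi|\le3s\Omega\le1/4$ and $|g_v|\le3\theta\Omega\le1/4$. This proves (a).

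For (b), put $\Lambda_j(t)=\int_{-\infty}^tf_0(y)\,\omega_j\sin\omega_j(x-y)\,dy$. Two integrations by parts show that both $|\Lambda_j(x)-f_0(x)|$ and $|\Lambda_j(\infty)|$ are at most

$$\frac1{\omega_j}\int|f_0''|\le\frac2{\omega_jw^2}=\frac{2^{1-j}}w.$$

Since $\kappa_v=\theta\sum_j\Lambda_j(\infty)$ and $f_0(x)\ge0.24/w$,

$$\int_{-\infty}^xf_0g_v\ge\frac{\theta(0.24L-4)}w\ge\frac{\theta L}{5w}.$$

For (c), condition on the procedure's seed and on its history just before a draw at an outcome $z$ in the block. Suppose that $z$ has been sampled $n$ times. The prior and the likelihood factor over outcomes, so the posterior of $\mu(z)$ depends only on these $n$ observations.

Use $f_0$ as a reference prior. Its posterior is Gaussian, with variance $\nu=(w^{-2}+n)^{-1}\le1$ before the new draw and $\nu'=\nu/(1+\nu)$ after it. In particular, $\nu-\nu'=\nu\nu'\le2\nu'^2$. Let $\|\cdot\|$ denote the $L^2$ norm under the reference predictive law of the new draw.

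Let $\phi$ and $\phi'$ be the reference posterior means of $e^{\mathrm i\omega\mu(z)}$ before and after the draw. Then $\phi$ is the predictive mean of $\phi'$, while $|\phi|^2=e^{-\omega^2\nu}$ and $|\phi'|^2=e^{-\omega^2\nu'}$. Hence

$$\|\phi'-\phi\|^2=e^{-\omega^2\nu'}-e^{-\omega^2\nu}\le2\omega^2\nu'^2e^{-\omega^2\nu'}.$$

Let $G,G'$ be the corresponding posterior means of $g_\xi(\mu(z))$, and let $F,F'$ be those of $g_v(\mu(z))$. The numbers $t_j=\omega_j^2\nu'$ form a geometric sequence of ratio four, and $te^{-t/2}\le\min(t,3/t)$. Splitting the sum at $t_j=1$, we obtain

$$\|G'-G\|\le2s\sum_jt_je^{-t_j/2}\le2s\big(\tfrac43+4\big)\le11s.$$

In the same way, $\|F'-F\|\le11\theta$.

By Bayes' formula, the predictive laws under $f_\xi$ and $f_{\xi+v}$ have the following densities relative to the reference predictive law:

$$\lambda_0=\frac{1+G'}{1+G}\ge\frac13,\qquad \lambda_1=\frac{1+G'+F'}{1+G+F}.$$

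Their difference is

$$\lambda_1-\lambda_0=\frac{F'-F}{1+G+F}-\frac{F\,(G'-G)}{(1+G)(1+G+F)}.$$

Each factor in the denominators is at least $1/2$, and $|F|\le3\theta\Omega$. Therefore

$$\|\lambda_1-\lambda_0\|\le22\theta+132\,\theta s\Omega\le33\theta.$$

The relative entropy between the two predictive laws is at most their chi-square divergence, and hence at most $3(33\theta)^2$. Outer draws and inner draws outside the block contribute nothing. By the chain rule, the relative entropy between the laws of the complete histories is at most $3267N\theta^2$. Pinsker's inequality now gives (c). □

## REFERENCES

BROADIE, M., DU, Y., AND MOALLEMI, C. C. 2011. Efficient risk estimation via nested sequential simulation. *Management Science 57*, 1172–1194.

BUBECK, S., CESA-BIANCHI, N., AND LUGOSI, G. 2013. Bandits with heavy tail. *IEEE Trans. Inform. Theory 59*, 7711–7717.

GILES, M. B. AND HAJI-ALI, A.-L. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif. 7*, 497–525.

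GORDY, M. B. AND JUNEJA, S. 2010. Nested simulation in portfolio risk measurement. *Management Science 56*, 1833–1848.

HAJI-ALI, A.-L., SPENCE, J., AND TECKENTRUP, A. 2022. Adaptive multilevel Monte Carlo for probabilities. *SIAM J. Numer. Anal. 60*. arXiv:2107.09148.

LEE, J. C. H. AND VALIANT, P. 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Proc. SODA*. arXiv:1904.09228.

LEE, S.-H. AND GLYNN, P. W. 2003. Computing the distribution function of a conditional expectation via Monte Carlo: Discrete conditioning spaces. *ACM Trans. Model. Comput. Simul. 13*, 238–258.

LUGOSI, G. AND MENDELSON, S. 2019. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math. 19*, 1145–1190.

MCLEISH, D. 2011. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl. 17*, 301–315.

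NGUYEN, S. P. 2027. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

RAINFORTH, T., CORNISH, R., YANG, H., WARRINGTON, A., AND WOOD, F. 2018. On nesting Monte Carlo estimators. In *Proc. ICML*. arXiv:1709.06181.

RHEE, C.-H. AND GLYNN, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research 63*, 1026–1043.

STEIN, E. M. AND WEISS, N. J. 1969. On the convergence of Poisson integrals. *Trans. Amer. Math. Soc. 140*, 35–54.

VAN DER VAART, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

VON BAHR, B. AND ESSEEN, C.-G. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist. 36*, 299–303.
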